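# A Short Proof of the Limit Theorems for Shrinkage Estimators of a High-Dimensional Precision Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ito and Kubokawa (2015) stated two limit theorems on the estimation of a large precision matrix. One gives the Frobenius loss of a rotation-equivariant estimator, and the other gives the optimal coefficients of the linear ridge estimator. This paper derives both by differentiating the Marčenko–Pastur equation with respect to the population covariance matrix. Convexity justifies the differentiation, so that no result on sample eigenvectors and no further probabilistic estimate is needed. We assume i.i.d. standardized entries, a convergent population spectrum bounded away from zero and infinity, and $p/N\to y\in(0,\infty)\setminus\{1\}$. The first theorem is proved for almost everywhere continuous shrinkage functions: for bounded ones under finite variance, and for locally bounded ones when the entries come from one infinite array with finite fourth moment. The second is proved under finite variance, after correcting algebraic errors in the printed formulas.

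*Key words and phrases:* Convexity, linear ridge estimator, Marčenko–Pastur equation, nonlinear shrinkage, precision matrix.

## 1 Introduction

When the dimension $p$ is comparable to the sample size $N$, the precision matrix $\Sigma_p^{-1}$ is commonly estimated by keeping the eigenvectors $u_i$ of the sample covariance matrix $S_p$ and transforming its eigenvalues $\ell_i$. The nonlinear shrinkage estimators of Ledoit and Wolf (2012) and the ridge estimator of Wang, Pan, Tong and Zhu (2015) are of this kind. Ito and Kubokawa (2015) gave the limiting Frobenius loss of such estimators in their Theorem 1. Their Theorem 2 gives the limits of the optimal $\alpha$ and $\beta$ in the linear ridge estimator $\alpha(S_p+\gamma I_p)^{-1}+\beta I_p$.

The difficulty in both theorems is that the loss involves the eigenvectors, through $u_i^{\mathrm T}\Sigma_pu_i$ and $u_i^{\mathrm T}\Sigma_p^2u_i$. The original proofs use a theorem and five lemmas of Ledoit and Péché (2011), together with a theorem of Wang *et al.* (2015). Ledoit and Péché start from the Marčenko–Pastur theorem and add a leave-one-out analysis of weighted resolvent traces, under twelve moments.

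Benaych-Georges (2022) shortened that analysis by means of Stein's formula and concentration of measure. His proof is written for Gaussian data, the weight $\Sigma_p$ and convergence in probability. Stark and Dörnemann (2026) treat general weights by leave-one-out estimates, and obtain almost sure convergence under eight moments.

In this paper we show that the separate analysis of weighted traces can be omitted. If $\Sigma_p$ is replaced by $\Sigma_p+\varepsilon\Sigma_p^{k+1}$, the weights $u_i^{\mathrm T}\Sigma_p^ku_i$ appear in the $\varepsilon$-derivative of an *unweighted* resolvent trace. The limit of that trace is given by the Marčenko–Pastur theorem, which is already needed to state the results. The trace is convex in $\varepsilon$, so its derivative converges as well. Both theorems follow from this one observation.

Differentiation in the population covariance has precedents. The closest is Li, Li and Wang (2026), who differentiate perturbed log-determinants to pass from a central limit theorem for eigenvalues to one for weighted traces. They control the derivative by moment bounds and quote the first-order limit from Ledoit and Péché. Dobriban (2017) differentiates the Marčenko–Pastur equation in the population spectrum, and Seddik (2026) expresses the overlap of an outlier eigenvector as a derivative of its eigenvalue. Convergence of derivatives of convex functions is classical (Rockafellar, 1970, Section 25). The limit formula in Lemma 1 below and the recursion (A.5) are due to Ledoit and Péché; our contribution is the proof.

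Section 2 fixes the assumptions and lists the classical facts that we use. Section 3 states the lemma and the two theorems, and Section 4 compares the argument with the earlier ones. The complete proofs are in the Appendix.

## 2 Basic Framework

### 2.1 Assumptions and classical results on eigenvalues

We work under the following conditions.

**(A1)** $p/N\to y\in(0,\infty)\setminus\{1\}$ as $N\to\infty$.

**(A2)** $Y_p=X_p\Sigma_p^{1/2}$, where $\Sigma_p$ is non-random and positive definite. The entries of the $N\times p$ matrix $X_p$ are real and i.i.d. with mean zero and variance one, and their law does not depend on $N$.

**(A3)** The empirical spectral distribution of $\Sigma_p$ converges weakly to a distribution $H$.

**(A4)** For large $N$, the eigenvalues of $\Sigma_p$ lie in a fixed interval $[h_1,h_2]\subset(0,\infty)$.

A further condition is imposed only for unbounded shrinkage functions.

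**(A5)** The entries have a finite fourth moment, and the $X_p$ are upper left blocks of one infinite i.i.d. array.

Ito and Kubokawa do not spell out independence within a row of $X_p$, but the theorems on which they rely assume it; see Remark 1.

Let $S_p=N^{-1}Y_p^{\mathrm T}Y_p$ have eigenvalues $\ell_i$, orthonormal eigenvectors $u_i$ and empirical spectral distribution $F_p$. Put $t_k=\int t^k\,dH(t)$. We identify distribution functions with measures. The Stieltjes transform of a finite measure $G$ on $[0,\infty)$ is $m_G(z)=\int(x-z)^{-1}dG(x)$, which is analytic on $\mathbb C\setminus[0,\infty)$ and determines $G$. By Fatou's form of the inversion formula, the absolutely continuous part of $G$ has density $\pi^{-1}\Im m_G(x+i0)$ at almost every $x$.

We quote three results, all of which concern eigenvalues only.

**(R1)** (Marčenko and Pastur, 1967; Silverstein, 1995.) Under (A1)–(A4), $F_p$ almost surely converges weakly to a probability distribution $F$ that depends only on $y$ and $H$. For $\Im z>0$,
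$$
m_F(z)=\int\frac{dH(t)}{t\,w(z)-z},\qquad\text{where } w(z)=1-y-yz\,m_F(z).\tag{2.1}
$$

**(R2)** (Silverstein and Choi, 1995.) The limit $\breve m_F(x)=m_F(x+i0)$ exists for every $x>0$. On $(0,\infty)$, $F$ has the density $F'=\pi^{-1}\Im\breve m_F$, and $F(\{0\})=\max(0,1-1/y)$.

**(R3)** (Bai and Yin, 1993.) Under (A1), (A2) and (A5), the largest and the $\min(p,N)$-th largest eigenvalues of $N^{-1}X_p^{\mathrm T}X_p$ converge almost surely to $(1+\sqrt y)^2$ and $(1-\sqrt y)^2$.

By (R1), the spectral distribution of the $N\times N$ matrix $N^{-1}Y_pY_p^{\mathrm T}$ converges almost surely to $\underline F=(1-y)\mathbb I_{[0,\infty)}+yF$. For $\gamma>0$ put $v(\gamma)=m_{\underline F}(-\gamma)$, so that $0<v(\gamma)\le1/\gamma$ and $w(-\gamma)=\gamma v(\gamma)$. Letting $z\to-\gamma$ in (2.1) gives
$$
\gamma\, m_F(-\gamma)=\int\frac{dH(t)}{1+tv(\gamma)},\qquad
\gamma v(\gamma)=1-y+y\int\frac{dH(t)}{1+tv(\gamma)}.\tag{2.2}
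$$

Since $h_1X_pX_p^{\mathrm T}\le Y_pY_p^{\mathrm T}\le h_2X_pX_p^{\mathrm T}$, (R3) shows that under (A5) the nonzero $\ell_i$ almost surely lie in a fixed compact subset of $(0,\infty)$ for large $N$. Thus $F$ is concentrated on that set and the origin. This last conclusion holds without (A5), because $F$ does not depend on the law of the entries. In particular, $v_0=m_{\underline F}(0)=v(0+)$ is finite and positive when $y>1$.

### 2.2 Setup of the problem

For a real Borel function $a$ on $[0,\infty)$, consider the estimator $a(S_p)=\sum_i a(\ell_i)u_iu_i^{\mathrm T}$ and its Frobenius loss $L_p(a)=p^{-1}\|a(S_p)\Sigma_p-I_p\|_F^2$. Define the measures
$$
\Delta_p^{(k)}(E)=\frac1p\sum_{i:\,\ell_i\in E}u_i^{\mathrm T}\Sigma_p^ku_i,\qquad k=1,2.
$$
Expanding the square gives
$$
L_p(a)=\int a^2\,d\Delta_p^{(2)}-2\int a\,d\Delta_p^{(1)}+1.\tag{2.3}
$$
The total mass $p^{-1}\mathrm{tr}[\Sigma_p^k]$ of $\Delta_p^{(k)}$ tends to $t_k$. By (A4), for large $N$,
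$$
h_1^kF_p\le\Delta_p^{(k)}\le h_2^kF_p\quad\text{as measures}.\tag{2.4}
$$

## 3 Limit Theorems for Shrinkage Estimators

Both theorems rest on the following lemma, which is proved in Appendix A.1.

**Lemma 1.** *Assume* (A1)–(A4), *and let $k=1$ or $2$. Almost surely, $\Delta_p^{(k)}$ converges weakly to a non-random measure $\Delta^{(k)}$. This measure satisfies $h_1^kF\le\Delta^{(k)}\le h_2^kF$ and*
$$
\int\frac{\gamma}{x+\gamma}\,d\Delta^{(k)}(x)=\int\frac{t^k}{1+tv(\gamma)}\,dH(t),\qquad\gamma>0.\tag{3.1}
$$

### 3.1 Rotation-equivariant estimators

For $x>0$ with $F'(x)>0$, the number $\breve w(x)=1-y-yx\,\breve m_F(x)$ has nonzero imaginary part. At such points put
$$
\delta(x)=\frac{x}{|\breve w(x)|^2},\qquad
\phi(x)=\frac{x^2\{1-y^2|1+x\breve m_F(x)|^2\}}{|\breve w(x)|^4}+\frac{yt_1x}{|\breve w(x)|^2}.
$$
When $y>1$, also put
$$
\delta(0)=\frac1{(y-1)v_0},\qquad
\phi(0)=\frac{y}{(y-1)v_0}\Big(t_1-\frac1{yv_0}\Big).
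$$
The remaining points form an $F$-null set, on which we set $\delta=\phi=0$. These functions agree $F$-almost everywhere with (3.2) and (3.3) of Ito and Kubokawa.

**Theorem 1.** *Assume* (A1)–(A4). *Let $a$ be a real Borel function on $[0,\infty)$ that is continuous at $F$-almost every point of $(0,\infty)$. Suppose that either*

*(i) $a$ is bounded, or*

*(ii) $a$ is bounded on compact subsets of $(0,\infty)$, and* (A5) *holds.*

*Then, almost surely,*
$$
L_p(a)\to\int\{a^2(x)\phi(x)-2a(x)\delta(x)\}\,dF(x)+1.\tag{3.2}
$$

The proof is in Appendix A.2. The value $a(0)$ is unrestricted, so case (ii) includes $\alpha S_p^{+}+\beta I_p$, where $S_p^+$ is the Moore–Penrose inverse.

**Remark 1.** Two hypotheses are implicit in the original statement, and neither can simply be dropped.

First, $a$ needs some regularity. For discrete entries, all the $\ell_i$ lie in a fixed countable set. Changing $a$ at the positive points of this set changes only the left side of (3.2).

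Second, uncorrelated coordinates within a row are not enough. Let $\Sigma_p=I_p$ and $y=3/4$, and let each row independently be $0$ or $\mathcal N(0,2I_p)$ with equal probabilities. For $a=\mathbb I_{\{0\}}$, the loss is $\mathrm{rank}(S_p)/p\to2/3$, while the right side of (3.2) is $1$.

### 3.2 Linear ridge estimator

For $\gamma>0$, let $(\alpha^*(\gamma),\beta^*(\gamma))$ minimize the loss of $\alpha(S_p+\gamma I_p)^{-1}+\beta I_p$ over $\mathbb R^2$, and let $L_p^*(\gamma)$ be the minimum. Define the following functions of $\gamma$, where a prime denotes $d/d\gamma$:
$$
\begin{aligned}
B&=\frac{1-\gamma m_F(-\gamma)}{1-y\{1-\gamma m_F(-\gamma)\}},\qquad C=(t_1-\gamma B)(1+yB),\\[2pt]
D&=-C'=yB^2+B+2y\gamma BB'+(\gamma-yt_1)B',\qquad c=t_2D-C^2.
\end{aligned}
$$

**Theorem 2.** *Assume* (A1)–(A4). *Then $c>0$, and almost surely, for every $\gamma>0$,*
$$
\alpha^*(\gamma)\to\frac{t_2B-t_1C}{c},\qquad
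\beta^*(\gamma)\to\frac{t_1D-BC}{c},\qquad
L_p^*(\gamma)\to1+\frac{2t_1BC-t_2B^2-t_1^2D}{c}.\tag{3.3}
$$

The proof is in Appendix A.3.

**Remark 2.** When expanded, (3.3) is formula (3.10) of Ito and Kubokawa with two corrections:

- The coefficient $\gamma-yt_1$ is printed there as $\gamma-t_1$.
- In their $c$, the factor multiplying $t_2$ is printed as $y\gamma B^3+\gamma B^2+2t_1\gamma BB'+t_1(\gamma-t_1)B'$ instead of $D$.

The printed version is false. Take $\Sigma_p=I_p$ and $y=1/2$. The estimator $I_p$ has zero loss, so $\beta^*(\gamma)=1$. This agrees with (3.3), since here $t_1=t_2=1$ and $C=B=m_F(-\gamma)$. The printed limit, however, equals
$$
\frac{c-B'/2}{c-B'/2+\gamma BB'-B^2}.
$$
It tends to $-1/3$ as $\gamma\to\infty$, because $\gamma B\to1$, $\gamma^2B'\to-1$ and $\gamma^2c\to0$.

## 4 Concluding Remarks

We have obtained both limit theorems from the derivative of the equation that defines $F$. The argument replaces three parts of the earlier proofs.

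1. The probabilistic analysis of weighted traces, whether by leave-one-out expansions or by Stein's formula and concentration, is replaced by the convexity of $\varepsilon\mapsto\mathrm{tr}[(M+\varepsilon K)^{-1}]$. This is why higher moments are not needed.
2. In Theorem 1, the bound $\Delta^{(k)}\le h_2^kF$ shows in advance that the limit has a density with respect to $F$. Pointwise boundary values then identify it, and the atom at zero comes from two linear equations.
3. In Theorem 2, the squared resolvent is one more bounded continuous test function, and needs no separate argument.

Except in case (ii) of Theorem 1, the distribution of the data enters only through (R1) for the matrices $\Sigma_p+\varepsilon\Sigma_p^{k+1}$ with $|\varepsilon|$ small. Lemma 1, Theorem 1(i) and Theorem 2 therefore remain true for dependent or non-identically distributed entries whenever the conclusion of (R1) holds for those matrices.

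## A Appendix

### A.1 Proof of Lemma 1

For $|\varepsilon|<h_2^{-k}$, the matrices $\Sigma_p+\varepsilon\Sigma_p^{k+1}$ satisfy (A3) and (A4), with $H$ replaced by its image under $t\mapsto t+\varepsilon t^{k+1}$. Put
$$
M_\varepsilon=\gamma I_N+N^{-1}X_p(\Sigma_p+\varepsilon\Sigma_p^{k+1})X_p^{\mathrm T},\qquad
v_p(\gamma,\varepsilon)=N^{-1}\mathrm{tr}[M_\varepsilon^{-1}].
$$
We work on the event of probability one on which the convergence in (R1) holds for every rational $\varepsilon$ in this range. The rest of the proof is deterministic.

*The derivative of the limit.* By (2.2), for rational $\varepsilon$ and every $\gamma>0$, $v_p(\gamma,\varepsilon)$ converges to a positive root of
$$
\Psi(v,\gamma,\varepsilon)=\gamma v-1+y-y\int\frac{dH(t)}{1+(t+\varepsilon t^{k+1})v}.
$$
On $v\ge0$, $\Psi$ increases from $-1$ to $\infty$ with $\partial_v\Psi>0$. Hence the root $v(\gamma,\varepsilon)$ is unique, and it is smooth in $(\gamma,\varepsilon)$ by the implicit function theorem. That theorem also gives $\partial_\varepsilon v=(\partial_\varepsilon\Psi/\partial_\gamma\Psi)\,\partial_\gamma v$. Since $\partial_\gamma\Psi=v$, we obtain
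$$
\partial_\varepsilon v(\gamma,0)=y\,v'(\gamma)\int\frac{t^{k+1}\,dH(t)}{\{1+tv(\gamma)\}^2}
=-y\,\frac{d}{d\gamma}\int\frac{t^k\,dH(t)}{1+tv(\gamma)}.\tag{A.1}
$$

*The derivative for finite $N$.* We have $M_\varepsilon=M_0+\varepsilon K$ with $K=N^{-1}Y_p\Sigma_p^kY_p^{\mathrm T}$, and $M_0^{-1}Y_p=Y_p(S_p+\gamma I_p)^{-1}$. Therefore
$$
\partial_\varepsilon v_p(\gamma,0)=-\frac1N\mathrm{tr}[M_0^{-2}K]
=-\frac1N\mathrm{tr}[\Sigma_p^kS_p(S_p+\gamma I_p)^{-2}]
=-\frac pN\int\frac{x\,d\Delta_p^{(k)}(x)}{(x+\gamma)^2}.\tag{A.2}
$$

*Convexity.* Since $\partial_\varepsilon^2v_p=2N^{-1}\mathrm{tr}[(M_\varepsilon^{-1}K)M_\varepsilon^{-1}(M_\varepsilon^{-1}K)^{\mathrm T}]\ge0$, for small $\varepsilon>0$ we have
$$
\frac{v_p(\gamma,0)-v_p(\gamma,-\varepsilon)}{\varepsilon}\le\partial_\varepsilon v_p(\gamma,0)\le\frac{v_p(\gamma,\varepsilon)-v_p(\gamma,0)}{\varepsilon}.
$$
Let $N\to\infty$, and then let $\varepsilon\downarrow0$ through the rationals. It follows that (A.2) converges to (A.1), that is,
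$$
\int\frac{x\,d\Delta_p^{(k)}(x)}{(x+\gamma)^2}\to\frac{d}{d\gamma}\int\frac{t^k\,dH(t)}{1+tv(\gamma)},\qquad\gamma>0.\tag{A.3}
$$

*The limit measure.* By (2.4), the measures $\Delta_p^{(k)}$ are tight. Any subsequential weak limit has mass $t_k$ and lies between $h_1^kF$ and $h_2^kF$. For such a limit, (A.3) says that the two sides of (3.1) have the same derivative in $\gamma$. Both sides tend to $t_k$ as $\gamma\to\infty$, so they are equal. Finally, (3.1) fixes the Stieltjes transform on the negative half-line, and hence fixes the measure. All subsequential limits thus coincide and are non-random. □

### A.2 Proof of Theorem 1

Let $\Delta^{(0)}=F$, and let $\Theta_k$ be the Stieltjes transform of $\Delta^{(k)}$. By (2.2), equation (3.1) also holds for $k=0$. Adding (3.1) for $k$ to $v(\gamma)$ times (3.1) for $k+1$ gives
$$
\gamma\Theta_k(-\gamma)+v(\gamma)\,\gamma\Theta_{k+1}(-\gamma)=t_k,\qquad k=0,1.\tag{A.4}
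$$
By analytic continuation, $w\Theta_{k+1}=t_k+z\Theta_k$ on $\mathbb C\setminus[0,\infty)$. Since $y(1+zm_F)=1-w$, these two equations read
$$
1+y\Theta_1=1/w,\qquad\Theta_2=(t_1+z\Theta_1)(1+y\Theta_1).\tag{A.5}
$$

We claim that $d\Delta^{(1)}=\delta\,dF$ and $d\Delta^{(2)}=\phi\,dF$. Because $\Delta^{(k)}\le h_2^kF$, it suffices by (R2) to find the Lebesgue densities at points $x>0$ with $F'(x)>0$, and the masses at zero when $y>1$.

At such a point $\breve w(x)\ne0$, so we may let $z\to x$ from above in (A.5). Taking imaginary parts of the boundary values gives
$$
\Im\Theta_1=\frac{x\,\Im\breve m_F}{|\breve w|^2}=\delta\,\Im\breve m_F,\qquad
\Im\Theta_2=\{yt_1+x(1+2y\,\Re\Theta_1)\}\,\Im\Theta_1=\phi\,\Im\breve m_F.
$$
The last equality uses
$$
1+2y\,\Re\Theta_1=2\,\Re\frac1{\breve w}-1=\frac{1-|1-\breve w|^2}{|\breve w|^2}=\frac{1-y^2|1+x\breve m_F|^2}{|\breve w|^2}.
$$
The inversion formula now proves the claim on $(0,\infty)$.

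For $y>1$, let $\gamma\downarrow0$ in (A.4) to obtain $\Delta^{(k)}(\{0\})+v_0\Delta^{(k+1)}(\{0\})=t_k$. Starting from $F(\{0\})=1-1/y$, we find
$$
\Delta^{(1)}(\{0\})=\frac1{yv_0}=\delta(0)F(\{0\}),\qquad
\Delta^{(2)}(\{0\})=\frac1{v_0}\Big(t_1-\frac1{yv_0}\Big)=\phi(0)F(\{0\}).
$$
This proves the claim. By (2.3) and Lemma 1, (3.2) follows for every bounded function that is continuous $F$-almost everywhere on $[0,\infty)$.

It remains to allow $a$ to be unbounded or discontinuous at zero. For $0<\eta<1$, let $J_\eta=(0,\eta)\cup(1/\eta,\infty)$, and let $a_\eta$ equal $a(0)$ on $J_\eta$ and $a$ elsewhere. We have just proved (3.2) for $a_\eta$.

In case (ii), (R3) provides an $\eta$ such that $F(J_\eta)=0$ and, almost surely, $F_p(J_\eta)=0$ for large $N$. Replacing $a_\eta$ by $a$ then changes neither side of (3.2).

In case (i), by (2.4) and Lemma 1, the replacement changes the two sides by at most a fixed constant times $F_p(J_\eta)$ and $F(J_\eta)$, respectively. Since $\mathrm{rank}(S_p)\le\min(p,N)$,
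$$
F_p(J_\eta)\le\min(1,N/p)-F_p([\eta,1/\eta])\to F(J_\eta),
$$
and $F(J_\eta)\to0$ as $\eta\downarrow0$. □

### A.3 Proof of Theorem 2

Let $r(x)=1/(x+\gamma)$. By (2.3), the normal equations for $a=\alpha r+\beta$ are
$$
\begin{pmatrix}\int r^2\,d\Delta_p^{(2)}&\int r\,d\Delta_p^{(2)}\\[2pt] \int r\,d\Delta_p^{(2)}&\int d\Delta_p^{(2)}\end{pmatrix}
\begin{pmatrix}\alpha^*\\ \beta^*\end{pmatrix}
=\begin{pmatrix}\int r\,d\Delta_p^{(1)}\\[2pt] \int d\Delta_p^{(1)}\end{pmatrix},
$$
and $L_p^*(\gamma)=1-\int(\alpha^*r+\beta^*)\,d\Delta_p^{(1)}$.

Setting $z=-\gamma$ in (A.5) gives $\int r\,d\Delta^{(1)}=B$ and $\int r\,d\Delta^{(2)}=C$. Differentiating the latter identity gives $\int r^2\,d\Delta^{(2)}=D$. The functions $1$, $r$ and $r^2$ are bounded and continuous on $[0,\infty)$. Hence, by Lemma 1, almost surely and for all $\gamma>0$, the coefficients converge to those of the system
$$
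\begin{pmatrix}D&C\\ C&t_2\end{pmatrix}\begin{pmatrix}\alpha\\ \beta\end{pmatrix}=\begin{pmatrix}B\\ t_1\end{pmatrix}.
$$
Its determinant $c$ is positive by the Cauchy–Schwarz inequality. The inequality is strict because $r$ is injective and $\Delta^{(2)}\ge h_1^2F$ is not a point mass. Thus $(\alpha^*,\beta^*)$ converges to the unique solution $(\alpha,\beta)$, and $L_p^*(\gamma)\to1-\alpha B-\beta t_1$. Cramer's rule gives (3.3). □
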